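\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\A{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Posterior Consistency for a Survival Model under a Gaussian Process Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fern\'andez and Teh (2016) on almost sure posterior consistency when the hazard function is a sigmoid transform of Gaussian processes, with lifetimes in $\mathbb{R}^+$ and covariates in $[0,1]^d$. Random and fixed covariates are treated together. The proof rests on one pointwise bound for the likelihood ratio, valid on the whole half-line. Beyond basic measure theory it uses only Hoeffding's inequality and the strong law of large numbers, and it needs no result on Gaussian processes. It also removes the condition on the covariance kernels, weakens the moment condition for fixed covariates, and gives an explicit exponential bound.
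\end{abstract}

\section{Introduction}
Let $T\geq0$ be a lifetime, observed together with a covariate $X\in[0,1]^d$. The law of $T$ given $X=x$ is determined by its hazard function $\lambda_x$, so a prior on hazards yields a Bayesian procedure for estimating survival functions. In \cite[Fern\'andez et al.\ (2016)]{FRT} such a prior is obtained by passing Gaussian processes through a sigmoid. It was shown in \cite[Fern\'andez and Teh (2016)]{FT} that the posterior is almost surely consistent, uniformly over rectangles of times and covariates, for random and for fixed designs. The purpose of this paper is to prove that result by elementary means.

Most consistency proofs, ours included, follow \cite[Schwartz (1965)]{Schwartz} in bounding the numerator and the denominator of Bayes' formula separately; see also \cite[Barron et al.\ (1999)]{BSW} and, for non-identically distributed data, \cite[Choi and Schervish (2004)]{CS}. For Gaussian priors on bounded domains it is standard to turn a uniform ball around the true function into a bound on the likelihood ratio, as in \cite[Tokdar and Ghosh (2007)]{TG} and \cite[van der Vaart and van Zanten (2008)]{VZ}. For hazards on the half-line, consistency under moment conditions is proved for kernel mixtures in \cite[De Blasi et al.\ (2009)]{DPP}, and for a tree model with Gaussian log-hazards in \cite[Payne et al.\ (2022)]{PGM}.

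The closest work is \cite{FT}, which contains the only earlier proof of the theorem that we know. It cuts the time axis at a point $\tau$, and asks the processes to be close to the truth before $\tau$ and not too negative afterwards. Means and variances of the log-likelihood ratio are estimated on each side of $\tau$. The resulting set is shown to have positive prior mass by chaining, the Gaussian correlation inequality and shifts in a reproducing kernel Hilbert space. Tests are obtained from Vapnik--Chervonenkis theory, and the theorems of \cite{Schwartz,CS} are then applied.

Our observation is that the cut can be avoided. The support assumption of \cite{FT} says that, with positive probability, the processes stay within a multiple of $\delta(1+t)$ of the truth at all times $t$. This error is unbounded, but it is small enough: it costs at most a multiple of $\min\{1+t,\delta(1+t)^2\}$ in log-likelihood, and the mean of this cost vanishes with $\delta$. That controls the denominator. For the numerator, a finite grid of quantiles suffices. From \cite{FT} we keep the weight function, the comparison with the empirical measure, and the use of the facts that the sigmoid is bounded and has a Lipschitz logarithm.

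Section 2 recalls the model, and section 3 lists the tools we use. Section 4 gives the metric and the assumptions. In section 5 we state the theorems and derive them from three lemmas, which are proved in the appendix. Section 6 discusses the role of the assumptions.

\section{Model}
Let $\sigma(y)=(1+e^{-y})^{-1}$. A parameter $\theta=(\Omega,\eta_0,\ldots,\eta_d)$ consists of a number $\Omega\geq0$ and $d+1$ continuous functions on $\mathbb{R}^+=[0,\infty)$. It defines the hazard, survival function and density
\begin{gather*}
\lambda_x(t,\theta)=\Omega\,\sigma\Big(\eta_0(t)+\sum_{j=1}^dx_j\eta_j(t)\Big),\\
S_x(t,\theta)=e^{-\int_0^t\lambda_x(s,\theta)\,ds},\qquad f_x(t,\theta)=\lambda_x(t,\theta)S_x(t,\theta).
\end{gather*}
Under the prior $\Pi$ the components of $\theta$ are independent, $\Omega$ has law $\nu$, and $\eta_j$ is a centred Gaussian process with stationary covariance function $\kappa_j$ and, as in \cite{FT}, continuous paths. If $f_x(\cdot,\theta)$ has integral less than one, we put the remaining mass at $T=\infty$. We therefore need not check that the prior produces proper densities.

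\section{Posterior Consistency}
The data $Z_i=(T_i,X_i)\in\mathbb{R}^+\times[0,1]^d$ come from a true parameter $\theta_0=(\Omega_0,\eta_{0,0},\ldots,\eta_{d,0})$ with $\Omega_0>0$. The law of the covariates does not involve $\theta$, so Bayes' formula reads
\begin{equation}\label{bayes}
\Pi(U\mid Z_1,\ldots,Z_n)=\frac1{D_n}\int_UR_n(\theta)\,\Pi(d\theta),
\end{equation}
where
\[
R_n(\theta)=\prod_{i=1}^n\frac{f_{X_i}(T_i,\theta)}{f_{X_i}(T_i,\theta_0)},\qquad D_n=\int R_n(\theta)\,\Pi(d\theta).
\]
We estimate \eqref{bayes} directly, using two classical facts about independent real random variables $W_1,W_2,\ldots$ and their centred averages $V_n=n^{-1}\sum_{i=1}^n(W_i-\E W_i)$.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding}. If $0\leq W_i\leq1$, then $\Prob(|V_n|>a)\leq2e^{-2na^2}$ for all $a>0$.
\item \emph{Kolmogorov's strong law.} If the $W_i$ are identically distributed and integrable, or if $\sup_i\E W_i^2<\infty$, then $V_n\to0$ almost surely.
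\end{itemize}

\section{Framework}
\subsection{Notation}
There are two designs for the covariates.
\begin{itemize}
\item \textbf{[RD] Random design:} the $X_i$ are i.i.d.\ with an arbitrary law $Q$ on $[0,1]^d$.
\item \textbf{[NRD] Non-random design:} $X_i=x_i$ for an arbitrary fixed sequence in $[0,1]^d$.
\end{itemize}
In either case $\Prob_\theta$ denotes the law of $(Z_i)_{i\geq1}$ under $\theta$, and the $Z_i$ are independent. For an event $E$ determined by $Z_1,\ldots,Z_n$, positivity of $f_x(t,\theta_0)$ gives
\begin{equation}\label{change}
\E_{\theta_0}\big(R_n(\theta)\mathbf{1}_E\big)=\Prob_\theta\big(E\cap\{T_1,\ldots,T_n<\infty\}\big)\leq\Prob_\theta(E).
\end{equation}
The empirical measure and its mean under $\theta$ are
\[
\hat\mu_n(A)=\frac1n\sum_{i=1}^n\mathbf{1}\{Z_i\in A\},\qquad\mu_{n,\theta}(A)=\frac1n\sum_{i=1}^n\Prob_\theta(Z_i\in A).
\]

\subsection{Metric for Survival Analysis}
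Let $\A$ consist of all products of $d+1$ intervals of $[0,\infty]$, each with or without its endpoints. Write $\|\mu\|_\A=\sup_{A\in\A}|\mu(A)|$, and define the loss
\[
\rho_n(\theta,\theta_0)=\|\mu_{n,\theta}-\mu_{n,\theta_0}\|_\A.
\]
Under \textbf{[RD]} it does not depend on $n$, and we write $\rho$. When lifetimes are almost surely finite, $\rho$ and $\rho_n$ are exactly the losses $d$ and $d_n$ of \cite[equations (4) and (5)]{FT}; otherwise they can only be larger. By dominated convergence, the supremum may be restricted to products of closed intervals with rational or infinite endpoints. All suprema over $\A$ below are therefore jointly measurable in $\theta$ and the data.

\subsection{Weighted Gaussian Processes}
The weight introduced in \cite[equation (6)]{FT} can be written as
\begin{equation}\label{weight}
h_d(t)=\frac{d+1}{\log(e^{\max\{t,1\}}-1)},\qquad\text{so that}\qquad h_d(t)\geq\frac{d+1}{1+t}.
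\end{equation}
Put $\hat\eta_j=h_d\eta_j$. Recall that a function $u$ lies in the \emph{support} of $\hat\eta_j$ under the uniform norm on $\mathbb{R}^+$ when $\Pi(\|\hat\eta_j-u\|_\infty<\delta)>0$ for every $\delta>0$.

\subsection{Assumptions}
These are the assumptions of \cite{FT}, with their original labels.
\begin{itemize}
\item[(A1)] $\kappa_j(0)-\kappa_j(2^{-n})\leq n^{-6}$ for all $n\geq1$ and all $j$.
\item[(A2)] Every neighbourhood of $\Omega_0$ has positive $\nu$-measure.
\item[(A3)] Under \textbf{[RD]}: $\E_{\theta_0}T_1<\infty$.
\item[(A3')] Under \textbf{[NRD]}: $\sup_{x\in[0,1]^d}\int_M^\infty t^2f_x(t,\theta_0)\,dt\to0$ as $M\to\infty$.
\item[(A4)] For each $j\in\{0,\ldots,d\}$, the function $h_d\eta_{j,0}$ lies in the support of $\hat\eta_j$ under the uniform norm.
\end{itemize}
The index range in (A4) is misprinted as $\{1,\ldots,d\}$ in \cite{FT}. The proof there also uses $j=0$, and section 6 shows that this case cannot be omitted. We shall not use (A1), and from (A3') we need only the consequence
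\begin{equation}\label{second}
\sup_i\E_{\theta_0}T_i^2<\infty.
\end{equation}

\section{Main Result}
\textbf{Random design case}

\begin{theorem}[{\cite[Theorem 5]{FT}}]\label{thmRD}
Under \textbf{[RD]}, assume (A2), (A3) and (A4). Then for every $\epsilon>0$,
\[
\Pi\big(\rho(\theta,\theta_0)>\epsilon\mid Z_1,\ldots,Z_n\big)\to0\qquad\Prob_{\theta_0}\text{-a.s.}
\]
\end{theorem}

The version conditional on the covariates, \cite[Corollary 6]{FT}, follows because an almost sure event has conditional probability one almost surely.

\medskip\noindent\textbf{Non-random design case}

\begin{theorem}[{\cite[Theorem 7]{FT}}]\label{thmNRD}
Under \textbf{[NRD]}, assume (A2), (A4), and either (A3') or just \eqref{second}. Then for every $\epsilon>0$,
\[
\Pi\big(\rho_n(\theta,\theta_0)>\epsilon\mid Z_1,\ldots,Z_n\big)\to0\qquad\Prob_{\theta_0}\text{-a.s.}
\]
\end{theorem}

\subsection*{Overview of proofs}
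We prove both theorems at once, and show that almost surely the posterior probability is at most $e^{-n\epsilon^2/10}$ for all large $n$. The first two lemmas concern the denominator in \eqref{bayes}, and the third the numerator.

\subsubsection*{Prior positivity of neighbourhoods}
\begin{definition}
For $0<\delta\leq1$, let
\[
B_\delta=\big\{\theta:\ |\log(\Omega/\Omega_0)|<\delta,\ \ \|h_d(\eta_j-\eta_{j,0})\|_\infty<\delta\text{ for }j=0,\ldots,d\big\}.
\]
\end{definition}
This set is an intersection of $d+2$ independent events, each of positive probability by (A2) or (A4). Hence $\Pi(B_\delta)>0$. A single function bounds the log-likelihood ratio on all of $B_\delta$.

\begin{lemma}\label{envelope}
For all $\theta\in B_\delta$, $x\in[0,1]^d$ and $t\geq0$,
\[
\log\frac{f_x(t,\theta_0)}{f_x(t,\theta)}\leq g_\delta(t):=\delta(2+t)+3\Omega_0\,t\min\{1,\delta(2+t)\}.
\]
\end{lemma}

The strong law, applied to the variables $g_\delta(T_i)$, then gives the following.

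\begin{lemma}\label{denominator}
Under the hypotheses of either theorem, let $c>0$. Then $\Prob_{\theta_0}$-a.s., $D_n\geq e^{-cn}$ for all large $n$.
\end{lemma}

\subsubsection*{Concentration of the empirical measure}
Let $\Delta_n(\theta)=\|\hat\mu_n-\mu_{n,\theta}\|_\A$.

\begin{lemma}\label{grid}
For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$ and $d$, such that in either design
\[
\Prob_\theta\big(\Delta_n(\theta)>\gamma\big)\leq Ce^{-n\gamma^2/2}\qquad\text{for all $\theta$ and $n$.}
\]
\end{lemma}

For i.i.d.\ data, bounds of this type go back to \cite[Kiefer and Wolfowitz (1958)]{KW}. Our proof is the usual bracketing proof of the Glivenko--Cantelli theorem \cite[Chapter 19]{vdV}, applied to the averaged law. Finite partitions are used for the related purpose of building exponentially consistent tests in \cite[Barron (1989)]{Barron}.

\begin{proof}[Proof of Theorems \ref{thmRD} and \ref{thmNRD}]
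Fix $\epsilon>0$ and put
\[
N_n=\int\mathbf{1}\{\Delta_n(\theta)>\epsilon/2\}\,R_n(\theta)\,\Pi(d\theta).
\]
By Fubini's theorem, \eqref{change} and Lemma \ref{grid},
\[
\E_{\theta_0}N_n\leq\int\Prob_\theta\big(\Delta_n(\theta)>\epsilon/2\big)\,\Pi(d\theta)\leq Ce^{-n\epsilon^2/8}.
\]
By Markov's inequality, $\Prob_{\theta_0}(N_n>e^{-n\epsilon^2/9})$ is summable in $n$. So is $\Prob_{\theta_0}(\Delta_n(\theta_0)>\epsilon/2)$, by Lemma \ref{grid}. The Borel--Cantelli lemma and Lemma \ref{denominator} now show that almost surely, for all large $n$,
\[
\Delta_n(\theta_0)\leq\epsilon/2,\qquad N_n\leq e^{-n\epsilon^2/9},\qquad D_n\geq e^{-n\epsilon^2/90}.
\]
For such $n$, the triangle inequality shows that $\rho_n(\theta,\theta_0)>\epsilon$ implies $\Delta_n(\theta)>\epsilon/2$. Hence, by \eqref{bayes},
\[
\Pi\big(\rho_n(\theta,\theta_0)>\epsilon\mid Z_1,\ldots,Z_n\big)\leq N_n/D_n\leq e^{-n\epsilon^2/10}.\qedhere
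\]
\end{proof}

\section{Discussion}
The proof uses the prior only through the inequality $\Pi(B_\delta)>0$. It therefore applies to any independent continuous processes satisfying (A4), whether or not they are Gaussian or stationary. No small ball estimate is needed, because positivity of uniform balls is what (A4) asserts. We end with three comments on the assumptions, none of which is used in the proof.

First, (A4) does not become vacuous when (A1) is dropped. By Fernique's theorem \cite{Fernique}, the norm of a Gaussian element of a separable Banach space is integrable. The identically distributed variables $M_l=\sup_{t\in[l,l+1]}|\eta_j(t)|$ thus satisfy $\sum_l\Pi(M_l>al)<\infty$ for every $a>0$, and so $\eta_j(t)=o(t)$ almost surely. Hence $\hat\eta_j$ takes values in the separable Banach space of continuous functions vanishing at infinity. The support in (A4) is the support in this space, as in \cite{FT}, and it has probability one.

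Second, (A4) is needed for $j=0$. Take $\kappa_j(t)=b\cos t$ for all $j$, with $b>0$ small enough for (A1). Almost every hazard is then $2\pi$-periodic, so $S_x(4\pi,\theta)=S_x(2\pi,\theta)^2$. Let all covariates be zero, let $\eta_{j,0}=0$ for $j\geq1$, let $\eta_{0,0}=\arctan$, and choose $\nu$ satisfying (A2). The moment conditions hold, and so does (A4) for $j\geq1$. But the true hazard is strictly increasing, so $S_x(4\pi,\theta_0)<S_x(2\pi,\theta_0)^2$. The loss is therefore bounded away from zero on a set of prior probability one.

Third, the discussion in \cite{FT} raises the case of covariates in $\mathbb{R}^d$. Lemma \ref{envelope} holds there, by the same proof, with $\delta$ replaced by $\delta\max\{1,|x_1|,\ldots,|x_d|\}$ in $g_\delta$. Lemma \ref{grid} holds with $[-\infty,\infty]$ in place of $[0,\infty]$. Theorem \ref{thmRD} thus extends to unbounded covariates whenever $\E_{\theta_0}[(1+T_1)(1+|X_1|)]<\infty$, since this moment supplies the dominating function in the proof of Lemma \ref{denominator}.

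\section{Appendix}

\begin{proof}[Proof of Lemma \ref{envelope}]
Write $\lambda=\lambda_x(\cdot,\theta)$ and $\lambda^*=\lambda_x(\cdot,\theta_0)$. The derivative of $\log\sigma$ is $1-\sigma\in(0,1)$, and $0\leq x_j\leq1$. Hence, by \eqref{weight}, for $0\leq s\leq t$,
\[
\Big|\log\frac{\lambda(s)}{\lambda^*(s)}\Big|\leq\Big|\log\frac{\Omega}{\Omega_0}\Big|+\sum_{j=0}^d|\eta_j(s)-\eta_{j,0}(s)|\leq\delta+\frac{(d+1)\delta}{h_d(s)}\leq\delta(2+t).
\]
Since $1-1/y\leq\min\{1,\log y\}$ for $y>0$, and $0<\lambda\leq\Omega\leq3\Omega_0$, it follows that
\[
\lambda(s)-\lambda^*(s)=\lambda(s)\Big(1-\frac{\lambda^*(s)}{\lambda(s)}\Big)\leq3\Omega_0\min\{1,\delta(2+t)\}.
\]
Now insert these two bounds in the identity
\[
\log\frac{f_x(t,\theta_0)}{f_x(t,\theta)}=\log\frac{\lambda^*(t)}{\lambda(t)}+\int_0^t\big(\lambda(s)-\lambda^*(s)\big)\,ds.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{denominator}]
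With $K=1+3\Omega_0$ we have
\[
0\leq g_\delta(t)\leq K(2+t)\qquad\text{and}\qquad g_\delta(t)\leq K\delta(2+t)^2.
\]
Thus $\sup_i\E_{\theta_0}g_\delta(T_i)\to0$ as $\delta\to0$. Under \textbf{[RD]} this follows from (A3) by dominated convergence, and under \textbf{[NRD]} from the second bound and \eqref{second}. Fix $\delta$ so that the supremum is less than $c/2$.

By the first bound, the independent variables $g_\delta(T_i)$ are identically distributed and integrable under \textbf{[RD]}, and have bounded second moments under \textbf{[NRD]}. By the strong law, almost surely $\sum_{i=1}^ng_\delta(T_i)\leq cn/2$ for all large $n$. Since $\Pi(B_\delta)>0$, Lemma \ref{envelope} gives, for all large $n$,
\[
D_n\geq\Pi(B_\delta)\exp\Big(-\sum_{i=1}^ng_\delta(T_i)\Big)\geq\Pi(B_\delta)e^{-cn/2}\geq e^{-cn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{grid}]
Write $\mu=\mu_{n,\theta}$ and $k=d+1$, and fix an integer $m\geq\max\{2,4k/\gamma\}$. For $1\leq r\leq k$, let $\mu^r$ be the $r$th marginal of $\mu$. Its quantiles $q_l=\min\{s\in[0,\infty]:\mu^r([0,s])\geq l/m\}$, for $1\leq l<m$, satisfy
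\[
\mu^r([0,q_l))\leq l/m\leq\mu^r([0,q_l]).
\]
They split the $r$th axis $[0,\infty]$ into fewer than $2m$ pieces: the points $q_l$ themselves, and the remaining intervals, each of which has mass at most $1/m$.

For an interval $I$ of this axis, let $I^-$ be the union of the pieces contained in $I$, and $I^+$ the union of those meeting $I$. A piece in $I^+\setminus I^-$ is not a single point, and it is the first or the last piece to meet $I$. Hence $\mu^r(I^+\setminus I^-)\leq2/m$.

For $A=I_1\times\cdots\times I_k\in\A$, put $A^\pm=I_1^\pm\times\cdots\times I_k^\pm$. Then $A^-\subseteq A\subseteq A^+$ and $\mu(A^+\setminus A^-)\leq2k/m\leq\gamma/2$, so
\[
(\hat\mu_n-\mu)(A^-)-\gamma/2\ \leq\ (\hat\mu_n-\mu)(A)\ \leq\ (\hat\mu_n-\mu)(A^+)+\gamma/2.
\]
The sets $A^\pm$ belong to a non-random family of at most $4^{mk}$ sets, namely the products of unions of pieces. If $\Delta_n(\theta)>\gamma$, then $|\hat\mu_n(G)-\mu(G)|>\gamma/2$ for some $G$ in this family. For each $G$, Hoeffding's inequality bounds the $\Prob_\theta$-probability of this event by $2e^{-n\gamma^2/2}$. The lemma follows with $C=2\cdot4^{mk}$.
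\end{proof}

\end{document}
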